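# A Short Convergence Proof for Hybrid Best Proximity Point Algorithms, and the Role of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puangpee and Suantai proposed two hybrid algorithms for finding a common best proximity point of two best proximally nonexpansive mappings with the proximal property in a real Hilbert space. We give one short proof of both of their strong convergence theorems, under weaker hypotheses. It applies whenever the metric projections in the algorithms are defined, in particular whenever the sets projected onto are convex. Contrary to a claim in the original paper, these sets need not be convex, and we show by examples that both theorems are false if the projections are replaced by nearest points of nonconvex sets. The same proof covers a small modification of each algorithm that is always well defined.

2020 *Mathematics Subject Classification*. Primary 47J25; Secondary 47H09, 41A65

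*Keywords*. hybrid algorithm, common best proximity point, best proximally nonexpansive mapping, gap vector

## 1. Introduction

Best proximity points serve as substitutes for the solutions of fixed point equations that cannot be solved. Let $U$ and $V$ be nonempty subsets of a normed space and let $T:U\to V$. If $Tx=x$ has no solution, one tries instead to minimize $\|x-Tx\|$ over $U$. This error is never smaller than

$$d:=d(U,V)=\inf\{\|u-w\|:u\in U,\ w\in V\}.$$

A point $x\in U$ with $\|x-Tx\|=d$ is therefore a global minimizer, and it is called a *best proximity point* of $T$.

Hybrid methods approximate a solution by projecting the initial point onto a sequence of outer approximations of the solution set. They go back to Haugazeau [1]; see Bauschke and Combettes [2] for a general theory. For nonexpansive mappings, Nakajo and Takahashi [3] introduced the CQ method, and Takahashi *et al.* [4] introduced the shrinking projection method. Hybrid methods for best proximity points were developed by Jacob *et al.* [5], Suparatulatorn and Suantai [6], and Bunlue and Suantai [7]. In 2019, Puangpee and Suantai [8, Theorems 3.1 and 3.2] stated two strong convergence theorems for a pair of best proximally nonexpansive mappings. Their proofs use the $P$-property and the property UC. They then pass to the mappings $P_US$ and $P_UT$ and invoke lemmas on quasi-nonexpansiveness, convexity of fixed point sets, demiclosedness and weak limit sets. More recently, Behera and Nahak [9] studied a shrinking method for one mapping in Banach spaces, and remarked that the $P$-property need not be assumed in Hilbert spaces.

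The aim of this paper is to prove the two theorems of [8] without any of these tools. We use only the vector $v$ of least norm in $V-U$. It shows that all the auxiliary points lie in one ball, and it turns the two algorithms into the same computation. We also weaken the control conditions, and we drop three of the four invariance assumptions made in the two theorems. The vector $v$ is the classical *gap vector* (see Bauschke and Borwein [10]), and our estimates on $\|x_n-x_0\|$ are the standard ones from [1–3]. The general idea of reducing best proximity problems to fixed point problems is also known; see Abkar and Gabeleh [11].

One assertion of [8] cannot be proved, because it is false. There, the projection $P_K$ is defined for closed convex $K$, and the sets produced by the algorithms are claimed to be convex. When $d>0$ this can fail, and then an algorithm may not define a sequence. We prove convergence for every sequence that the algorithms do define (Theorems 3.1 and 3.2), and we modify them so that they always define one (Corollary 3.3). We also show that neither theorem survives if $P_K$ is read as a nearest point of a nonconvex set (Examples 4.1 and 4.2).

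## 2. Preliminaries

Throughout, $U$ and $V$ are nonempty, closed and convex subsets of a real Hilbert space $H$, and $d=d(U,V)$. Put

$$U_0:=\{u\in U:\|u-w\|=d\text{ for some }w\in V\},\qquad V_0:=\{w\in V:\|u-w\|=d\text{ for some }u\in U\}.$$

The set of best proximity points of $T:U\to V$ is denoted by $Best_U(T)$. It is contained in $U_0$. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

**Definition 2.1.** *(See [6, 8].) A mapping $T:U\to V$ is best proximally nonexpansive if $Best_U(T)\ne\emptyset$ and $\|Tx-Tq\|\le\|x-q\|$ for all $x\in U$ and $q\in Best_U(T)$. It has the proximal property if $x_n\in U$, $x_n\rightharpoonup x\in U$ and $\|x_n-Tx_n\|\to d$ imply $x\in Best_U(T)$.*

For $K\subset H$ and $x\in H$, we write $p=P_Kx$ if

$$p\in K\quad\text{and}\quad\langle x-p,u-p\rangle\le0\ \text{ for all }u\in K.\tag{1}$$

Expanding the square shows that

$$\langle x-p,u-p\rangle\le0\iff\|u-p\|^2\le\|u-x\|^2-\|p-x\|^2.\tag{2}$$

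Hence $P_Kx$, when it exists, is the unique nearest point of $K$ to $x$. Conversely, a nearest point of a convex set satisfies (1). So for nonempty closed convex $K$, the point $P_Kx$ exists and is the usual metric projection, as in [8].

We need one well-known lemma (cf. [10]).

**Lemma 2.2.** *If $U_0\neq\emptyset$, there is $v\in H$ with $\|v\|=d$ such that*

$$\|w-u-v\|^2\le\|w-u\|^2-d^2\quad\text{for all }u\in U,\ w\in V.\tag{3}$$

*In particular, $w=u+v$ whenever $u\in U$, $w\in V$ and $\|w-u\|=d$. Thus $U_0=U\cap(V-v)$ is closed and convex, $P_Vu=u+v$ for $u\in U_0$, and $P_Uw=w-v\in U_0$ for $w\in V_0$.*

*Proof.* Since $U_0\ne\emptyset$, the convex set $V-U$ has an element $v$ of least norm $d$. Then $v=P_{V-U}0$, and (3) is (2) with $x=0$ and $p=v$. The other assertions follow at once. □

## 3. Main Results

Our first result contains [8, Theorem 3.1], which assumes in addition that $S(U_0)\subset V_0$, $T(U_0)\subset V_0$, $\alpha_n\to0$ and $\beta_n\to0$.

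**Theorem 3.1.** *Let $S,T:U\to V$ be best proximally nonexpansive mappings with the proximal property, and suppose that $\Omega:=Best_U(S)\cap Best_U(T)\ne\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ with $\limsup\alpha_n<1$ and $\limsup\beta_n<1$. Let $x_0\in U_0$ and*

$$\begin{cases}z_n=\beta_nP_Vx_n+(1-\beta_n)Tx_n,\\ y_n=\alpha_nz_n+(1-\alpha_n)Sx_n,\\ C_n=\{u\in U_0:\|y_n-u\|\le\|x_n-u\|+d\text{ and }\|z_n-u\|\le\|x_n-u\|+d\},\\ Q_n=\{u\in U_0:\langle x_n-u,x_n-x_0\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0,\quad n\ge0.\end{cases}\tag{4}$$

*If (4) defines a sequence, that is, if its projections exist in the sense of (1), then $x_n\to P_\Omega x_0$.*

*Proof.* **Step 1.** Let $q\in\Omega$. By Lemma 2.2, $Sq=Tq=q+v$ and $P_Vx_n=x_n+v$. So the closed ball with center $q+v$ and radius $\|x_n-q\|$ contains $P_Vx_n$, $Sx_n$ and $Tx_n$, and hence their convex combinations:

$$\|y_n-v-q\|\le\|x_n-q\|,\qquad\|z_n-v-q\|\le\|x_n-q\|.\tag{5}$$

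As $\|v\|=d$, this gives $\Omega\subset C_n$. Since $Q_0=U_0$, and $C_n\cap Q_n\subset Q_{n+1}$ by (1), induction gives $\Omega\subset Q_n$. Also $x_{n+1}\in Q_n$. Thus, by (2),

$$\|u-x_n\|^2\le\|u-x_0\|^2-\|x_n-x_0\|^2\quad\text{for all }u\in\Omega\cup\{x_{n+1}\}.\tag{6}$$

**Step 2.** Taking $u\in\Omega$ in (6) shows that $\|x_n-x_0\|$ is bounded. Taking $u=x_{n+1}$ shows that it is nondecreasing, with limit $r$ say, and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, the points $y_n,z_n\in V$ lie within distance $d+2\|x_{n+1}-x_n\|$ of $x_n$. By (3), $y_n-x_n\to v$ and $z_n-x_n\to v$. Therefore

$$\begin{aligned}(1-\beta_n)(Tx_n-x_n-v)&=z_n-x_n-v\to0,\\(1-\alpha_n)(Sx_n-x_n-v)&=(y_n-x_n-v)-\alpha_n(z_n-x_n-v)\to0.\end{aligned}$$

It follows that $\|Tx_n-x_n\|\to d$ and $\|Sx_n-x_n\|\to d$.

**Step 3.** Some subsequence of $\{x_n\}$ converges weakly to a point $p$. Closed convex sets are weakly closed, so $p\in U$ and $\|p-x_0\|\le r$. By the proximal property, $p\in\Omega$. Now (6) with $u=p$ gives, for the whole sequence,

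$$\|p-x_n\|^2\le r^2-\|x_n-x_0\|^2\to0.$$

Finally, letting $n\to\infty$ in (6) for each $u\in\Omega$ and using (2), we get $p=P_\Omega x_0$. □

Our second result contains [8, Theorem 3.2], which assumes in addition that $S(U_0)\subset V_0$ and $\alpha_n\to0$.

**Theorem 3.2.** *Let $S$, $T$, $\Omega$, $\alpha_n$ and $\beta_n$ be as in Theorem 3.1, and suppose that $T(U_0)\subset V_0$. Let $x_0\in H$, $C_1=U_0$, $x_1=P_{C_1}x_0$ and*

$$\begin{cases}z_n=\beta_nx_n+(1-\beta_n)P_UTx_n,\\ y_n=\alpha_nP_Vz_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{u\in C_n:\|y_n-u\|\le\|x_n-u\|+d\text{ and }\|z_n-u\|\le\|x_n-u\|\},\\ x_{n+1}=P_{C_{n+1}}x_0,\quad n\ge1.\end{cases}\tag{7}$$

*If (7) defines a sequence, that is, if its projections exist in the sense of (1), then $x_n\to P_\Omega x_0$.*

*Proof.* By Lemma 2.2, $P_UTx_n=Tx_n-v\in U_0$. Hence $z_n\in U_0$ and

$$P_Vz_n=z_n+v=\beta_nP_Vx_n+(1-\beta_n)Tx_n.$$

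So $y_n$ and $z_n+v$ are exactly the points called $y_n$ and $z_n$ in (4), and (5) gives $\Omega\subset C_n$ by induction. As $x_n=P_{C_n}x_0$ and $x_{n+1}\in C_n$, inequality (6) holds for $n\geq1$. Since $x_{n+1}\in C_{n+1}$, both $y_n$ and $z_n+v$ lie within distance $d+2\|x_{n+1}-x_n\|$ of $x_n$. Steps 2 and 3 now apply with $z_n+v$ in place of $z_n$. □

The projections always exist if we subtract $v$ inside the norm instead of adding $d$ outside it. This amounts to using the half-spaces of [3, 4] for the translated mappings $S-v$ and $T-v$. The vector $v$ is easy to compute, since $v=P_Vu-u$ for any $u\in U_0$.

**Corollary 3.3.** *In (4) and (7), replace each condition of the form $\|w-u\|\le\|x_n-u\|+d$, where $w$ is $y_n$ or $z_n$, by*

$$\|w-v-u\|\le\|x_n-u\|.$$

*Under the hypotheses on the mappings, parameters and initial point in Theorems 3.1 and 3.2, respectively, each modified algorithm defines a sequence, and this sequence converges strongly to $P_\Omega x_0$.*

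*Proof.* After squaring, every condition is an affine inequality in $u$, so all the sets are closed and convex. By (5) and the inductions above, they contain $\Omega$. Hence each projection exists. The new conditions imply the old ones, so the rest of each proof is unchanged. □

**Remark 3.4.** If $d=0$, the original and modified algorithms coincide. The original algorithms are also well defined when $U_0$ is a segment with endpoint $x_0$, as in the numerical examples of [8]. Indeed, for a unit vector $e$ the function $s\mapsto\|w-x_n-se\|-s$ is nonincreasing. So each condition cuts a closed subsegment out of a segment starting at $x_n$, and the sets projected onto are segments containing $\Omega$.

## 4. Numerical Examples

This section is not needed for the proofs above. It explains why Theorems 3.1 and 3.2 must require that the projections exist.

In [8], the convexity of $C_n$ is deduced from a lemma on sets of the form $\{u:\|y-u\|^2\le\|x-u\|^2+\langle b,u\rangle+c\}$. However, squaring $\|y_n-u\|\le\|x_n-u\|+d$ produces the term $2d\|x_n-u\|$, which is not affine. The next two examples satisfy all the hypotheses of [8], and in both we take $x_{n+1}$ to be a nearest point to $x_0$ of the prescribed set.

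**Example 4.1.** *Algorithm (4) with nearest points can fail in $\mathbb R^3$, even when every nearest point is unique.*

Let $U=\mathbb R^2\times\{0\}$ and $V=\mathbb R^2\times\{4\}$, and identify $U$ with $\mathbb R^2$. Then $d=4$, $U_0=U$ and $V_0=V$. Let $q=(19,9)$, let $R$ be the rotation through $\pi/2$, and put $Sx=Tx=(Gx,4)$, where

$$Gx=\begin{cases}(0,4)&\text{if }x=(0,0),\\(-1,4)&\text{if }x=(0,1),\\q+R(x-q)&\text{if }x\in\mathbb Rq\setminus\{0\},\\2q-x&\text{otherwise.}\end{cases}$$

For all $x$ we have $\|Gx-q\|\le\|x-q\|\le7\|Gx-x\|$. At the first two points, the squares of these inequalities read $386\le442\le784$ and $425\le425\le490$. Hence $\Omega=\{q\}$, and $S=T$ is best proximally nonexpansive and has the proximal property.

Take $\alpha_n=\beta_n=0$ and $x_0=0$. Writing $a=Gx_n-x_n$, we have

$$x_n+h\in C_n\iff\|a\|^2\le2\langle a,h\rangle+8\|h\|,\qquad x_n+h\in Q_n\iff\langle x_n,h\rangle\ge0.$$

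In particular, $C_0\cap Q_0=\{h=(h_1,h_2):h_2+\|h\|\ge2\}$. This set contains $(\pm2,0)$ but not $0$, so it is not convex. Its unique nearest point to $0$ is $x_1=(0,1)$.

For the later steps, suppose that $a=\lambda e+\mu x_n$, where $e\perp x_n$ is a unit vector and $\lambda>0$. Put $t=\|a\|^2/(2\lambda+8)$. We claim that

$$\text{if }t\mu<\lambda+4,\text{ then }x_n+te\text{ is the unique nearest point of }C_n\cap Q_n\text{ to }0.\tag{8}$$

This point lies in $C_n\cap Q_n$ and has squared norm $\|x_n\|^2+t^2$. Let $x_n+h$ be any point of $C_n\cap Q_n$, and put $s=\langle x_n,h\rangle\ge0$. The condition defining $C_n$ gives $\|h\|\ge t-\mu s/(\lambda+4)$. Using $\|h\|^2\ge2t\|h\|-t^2$, we obtain

$$\|x_n+h\|^2\ge\|x_n\|^2+t^2+2s\Big(1-\frac{t\mu}{\lambda+4}\Big).$$

So $\|x_n+h\|^2\ge\|x_n\|^2+t^2$. Equality forces $s=0$ and $\|h\|=t$, and then $h=te$ because $x_n-te\notin C_n$. This proves (8). Table 1 applies (8) twice.

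Table 1: Two steps of Example 4.1

| $n$ | $x_n$ | $a$ | $e$ | $\lambda$ | $\mu$ | $t$ |
|---|---|---|---|---|---|---|
| 1 | $(0,1)$ | $(-1,3)$ | $(-1,0)$ | $1$ | $3$ | $1$ |
| 2 | $(-1,1)$ | $(40,16)$ | $(1,1)/\sqrt2$ | $28\sqrt2$ | $-12$ | $232/(7\sqrt2+1)$ |

The last value of $t$ exceeds $21$, so $\|x_3\|^2>443>442=\|q\|^2$. Whenever $\|x_n\|>\|q\|$, the definition of $G$ shows that $a$ is not parallel to $x_n$ and that $\langle a,x_n\rangle<0$. Then (8) applies with $\mu<0$, and $\|x_{n+1}\|>\|x_n\|$. The sequence is therefore uniquely determined, and $\|x_n\|\ge\|x_3\|>\|q\|$ for all $n\ge3$. It does not converge to $q=P_\Omega x_0$.

**Example 4.2.** *Algorithm (7) can fail in infinite dimensions for every choice of nearest points.*

Let $H=\ell^2\times\mathbb R$, $U=\ell^2\times\{0\}$ and $V=\ell^2\times\{1\}$, and identify $U$ with $\ell^2$. Fix a unit vector $q\in\ell^2$, and put $Sx=(q,1)$ and $Tx=(x,1)$. Both mappings are nonexpansive and have the proximal property, and $\Omega=\{q\}$. With $\alpha_n=\beta_n=0$ and $x_0=0$, we get $z_n=x_n$ and

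$$C_{n+1}=\{u\in\ell^2:\|q-u\|^2\le\|x_k-u\|^2+2\|x_k-u\|\text{ for }1\le k\le n\}.$$

Let $E$ be the span of $q,x_1,\dots,x_n$, and let $e\perp E$ be a unit vector. The set $C_{n+1}$ is closed, contains $q$, and is invariant under the linear isometries of $\ell^2$ that fix $E$ pointwise. So it suffices to minimize the norm in the finite-dimensional space $E+\mathbb Re$, and nearest points to $0$ exist.

Moreover, $e/2\in C_{n+1}$, because $\|q-e/2\|^2=5/4$ and $\|x_k-e/2\|\ge1/2$. Thus $\|x_{n+1}\|\le1/2$ for every $n$, and $\{x_n\}$ does not converge to $q$.

**Remark 4.3.** Infinite dimension is essential in Example 4.2. If $\dim H<\infty$, then under the hypotheses of Theorem 3.2 on the mappings and parameters, (7) converges to $q^*=P_\Omega x_0$ for every choice of nearest points. The point $q^*$ exists by Corollary 3.3. The sets $C_n$ are closed and contain $\Omega$, so nearest points exist and $\|x_n-x_0\|\le\|q^*-x_0\|$.

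Suppose that $x_{n_k}\to p$. As in [12, Lemma 1.2], we use the facts that $x_{n_{k+1}}\in C_{n_k+1}$ and $x_{n_{k+1}}-x_{n_k}\to0$. The residual estimate of Step 2, with $x_{n_{k+1}}$ in place of $x_{n_k+1}$, and the proximal property give $p\in\Omega$. Since $\|p-x_0\|\le\|q^*-x_0\|$, we have $p=q^*$. So $q^*$ is the only cluster point of the bounded sequence $\{x_n\}$.

## 5. Conclusion

Whenever their metric projections are defined, both algorithms of [8] converge strongly, and one three-step argument based on inequality (2) proves it. The projections need not be defined when $d(U,V)>0$, and nearest points cannot replace them in general. Translating by the gap vector removes this difficulty and gives algorithms that are well defined and strongly convergent under all the hypotheses of [8].
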